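# ESTIMATING A MIXTURE OF POISSONS FROM GROUPED COUNTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT: This paper finds, for every grouping of the counts into intervals, the minimax rate for estimating the mixing density in a mixture of Poissons. The density lies in a Sobolev ball of order $\alpha$ on the real line, there is no upper bound on its support, and the loss is integrated squared error with the Laguerre weight. An orthonormal polynomial estimator attains the rate. Merging the counts in pairs changes it from $(\log n)^{-\alpha}$ to $(\log\log n)^{-2\alpha}$. Minimax rates over all mixing distributions are also found for the values of the distribution function that the grouping conceals. For pairs, the minimax root mean squared error for the probability of a zero is asymptotic to $0.44\ldots/\log\log n$.

ABBREVIATED TITLE: Grouped Counts.

KEY WORDS: Mixing distributions; grouped data; orthonormal polynomials; minimax risk; Fuchs's theorem.

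## 1. Introduction

Counts are often recorded in intervals. Honoré (1989) used orthonormal polynomials to estimate mixing densities consistently, and he pointed out that his estimator for mixtures of exponentials needs only grouped durations. His estimator for mixtures of Poissons uses the exact counts. This paper determines how far that estimator can be extended to grouped counts. For every grouping we give a lower bound on the risk of all estimators over a Sobolev ball, in Honoré's norm, and show that his method attains it up to a constant. The constant does not depend on the grouping.

Rates for ungrouped counts have been studied by Loh and Zhang (1996), Hengartner (1997), Roueff and Rydén (2005) and Comte and Genon-Catalot (2015). Grouping leads to a moment problem on the half-line in which some moments are missing. Uniqueness in that problem was settled by Fuchs (1946): for positive exponents $\lambda$ with gaps bounded away from zero, the functions $e^{-t}t^{\lambda}$ are complete among the square integrable functions on $(0,\infty)$ if and only if

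$$\int_1^\infty \exp\Big(2\sum_{\lambda\le r}\frac1\lambda\Big)\frac{dr}{r^2}=\infty .$$

His theorem and its extensions (Malliavin (1955), Horváth (2010)) are qualitative. Rates of approximation are known for general exponents on a bounded interval (Ganelius and Newman (1976)). They are also known for ordinary polynomials with the weight $e^{-|t|}$, which corresponds to using every second exponent (Freud, Giroux and Rahman (1978), Lubinsky (2006), Bizeul and Klartag (2025)). To our knowledge, no sharp quantitative form of Fuchs's theorem has been given for arbitrary sets of integer exponents. Proving one is the main step here.

Section 2 introduces the notation. Sections 3 and 4 give quantitative forms of the two halves of Fuchs's theorem. Section 5 applies them to the mixing density, and Section 6 to $P(X<k)$ when $k-1$ and $k$ fall in the same cell. If the number of cells that begin below $r$ is $r/\ell+O(1)$, the minimax mean squared errors have the following orders.

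| Mean cell width | Density of smoothness $\alpha$ | $P(X<k)$, any mixing distribution |
|---|---|---|
| $1\le\ell<2$ | $(\log n)^{-(2-\ell)\alpha}$ | $(\log n)^{-2k(2-\ell)/\ell}$ |
| $\ell=2$ | $(\log\log n)^{-2\alpha}$ | $(\log\log n)^{-2k}$ |
| $\ell>2$ | $1$ | $1$ |

The threshold at $\ell=2$ is the one in Fuchs's theorem, and our contribution is the rates. Section 7 finds the exact constant for $P(X=0)$ when the counts are paired.

## 2. Notation

Given $\theta$, let $X$ be Poisson with mean $\theta$, and let $\theta$ have distribution $G$ on $[0,\infty)$. A *grouping* is any set $\Lambda$ of positive integers. It divides the non-negative integers into cells, which begin at $0$ and at each element of $\Lambda$. We observe the cells containing $n$ independent copies $X_1,\dots,X_n$ of $X$.

Write $\langle f,g\rangle=\int_0^\infty fg\,e^{-\theta}d\theta$ and $\|f\|=\langle f,f\rangle^{1/2}$. The unweighted norms are $\|\cdot\|_1$ and $\|\cdot\|_2$, and $\mathcal Ff(t)=\int e^{it\theta}f(\theta)\,d\theta$. With $e_k(\theta)=\sum_{j<k}\theta^j/j!$,

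$$P(X<k\mid\theta)=e^{-\theta}e_k(\theta)=\int_\theta^\infty\frac{t^{k-1}e^{-t}}{(k-1)!}\,dt .$$

So for any finite signed measure $\sigma$ on $[0,\infty)$,

$$\int P(X<k\mid\theta)\,d\sigma(\theta)=\frac1{(k-1)!}\int_0^\infty\theta^{k-1}f(\theta)\,d\theta,\qquad f(\theta)=e^{-\theta}\sigma[0,\theta].\tag{1}$$

For $\sigma=G$, this is the identity at the end of Honoré's Section 3.

For an integer $N\ge1$, let $\Lambda_N=\Lambda\cap[1,N]$ and define

$$\psi_N(r)=\exp\Big(2\sum_{\lambda\in\Lambda_N,\ \lambda\le r}\frac1\lambda\Big),\qquad J_N=\int_1^\infty\frac{\psi_N(r)}{r^2}\,dr,\qquad \epsilon_N=\sup_{r\ge1}\frac1r\min\Big\{1,\frac{\psi_N(r)}{J_N}\Big\}.\tag{2}$$

The rates will be powers of $\epsilon_N$ and $J_N^{-1}$, with $N$ of order $\log n$. We usually drop the subscript. The letters $c$ and $C$ denote positive constants. They may depend on fixed parameters such as $a,\alpha,R,k$ below, but not on $\Lambda$, $N$ or $n$.

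Comparison with the harmonic series gives $\psi(r)\le e^2r^2$ for $r\ge1$, and

$$\psi(r)\le\psi(t)\le e^2(t/r)^2\psi(r)\qquad(0<r\le t).\tag{3}$$

Hence $\psi(1)\le J\le\psi(N)\le e^2N^2$ and $J^{-1}\le\epsilon\le\min(1,eJ^{-1/2})$. Multiplying $N$ by a fixed integer changes $\psi$, and therefore $J$ and $\epsilon$, by bounded factors.

Let $\rho$ be the smallest $r\ge1$ with $\psi(r)\ge J/2$. Then

$$J/2\le\psi(\rho)\le2J,\qquad \frac1\rho\le2\epsilon,\qquad \frac\epsilon2\le\max_{1\le r\le\rho}\frac{\psi(r)}{Jr}\le2\epsilon.\tag{4}$$

Finally, we need Fuchs's product. Write $z=x+iy$, fix $a\ge0$, let $\mu$ range over $\Lambda_N+a$, and put

$$B(z)=\prod_\mu\frac{\mu-z}{\mu+z}\,e^{2z/\mu}.$$

For $x\ge0$,

$$\big(c\,\psi(|z|)\big)^x\le|B(z)|\le\big(C_1\psi(|z|)\big)^x,\tag{5}$$

where the lower bound requires $|z-\mu|\ge\frac14$ for all $\mu$. These bounds are due to Fuchs. We verify that the constants depend only on $a$. With $r=|z|$ and $t_\mu=2\mu x/(\mu^2+r^2)\le x/r$,

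$$\log|B(z)|=x\sum_\mu\frac{2r^2}{\mu(\mu^2+r^2)}-\sum_\mu(\operatorname{artanh}t_\mu-t_\mu).$$

The first sum differs from $\sum_{\mu\le r}2/\mu$ by at most $\sum_{\mu\le r}2\mu/r^2+\sum_{\mu>r}2r^2/\mu^3\le C$. It therefore differs from $\log\psi(r)$ by at most $C$. In the second sum,

$$0\le\operatorname{artanh}t_\mu-t_\mu\le\frac{t_\mu}2\log\frac1{1-t_\mu^2}\le\frac xr\log\frac{\mu^2+r^2}{|\mu^2-z^2|}.$$

The logarithms with $|\mu-r|\ge1$ add up to at most $\int_0^\infty\log\frac{t^2+r^2}{|t^2-r^2|}\,dt=Cr$. There are at most two others, and each is at most $\log|(\mu+z)/(\mu-z)|\le8r$ when $|z-\mu|\ge\frac14$. This gives (5).

## 3. An Inequality for Functions with Given Zeros

Suppose that $F\not\equiv0$ is analytic in $x>0$, vanishes on $\Lambda_N+a$, and satisfies

$$\int_{-\infty}^\infty|F(x+iy)|^2dy\le(1+x)^{2x}\qquad(x>0).\tag{6}$$

We show that the zeros force $F$ to be small. Following Fuchs, consider $H=F/B$. Then

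$$\int_{-\infty}^\infty|H(x+iy)|^2\,\psi(|x+iy|)^{2x}dy\le\big(C(1+x)\big)^{2x}.\tag{7}$$

Outside the discs $|z-\mu|<\frac14$, this follows from (5) and (6). A vertical line meets at most one disc, and only if $x>\frac34$. On the boundary of that disc, (6) and the mean value inequality give $|F|\le(C\mu)^\mu$, while (3) and (5) give $|B|\ge(c\psi(\mu))^\mu$. Here a bounded change of exponent costs at most a factor $C^\mu$, since $1\le\psi(\mu)\le e^2\mu^2$. By the maximum principle, $|H(z)|\psi(|z|)^x\le(Cx)^x$ inside the disc, and (7) follows.

The function

$$u(z)=\tfrac12\log\int_{-\rho}^{\rho}|H(z+it)|^2dt$$

is subharmonic, being the logarithm of the norm of an analytic function with values in a Hilbert space. By (3) and (7), there is a constant $A$ such that $u(z)\le x\log(A(1+x))$ for all $x>0$, and

$$u(z)\le x\log\frac{A(1+x)}{\psi(|z|)}\qquad(|z|\ge2\rho).\tag{8}$$

In particular, $\limsup u\le0$ at each point of the imaginary axis.

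Let $T(r)=\int_r^\infty\psi(t)t^{-2}dt$ and $\Omega_r=\{z:|z|<r,\ x>0\}$. We claim that, for a constant $\delta>0$ depending only on $A$,

$$u(z)\le-x\log\big(\delta T(r)\big)\quad\text{in }\Omega_r,\qquad r=2\rho,\,4\rho,\,8\rho,\dots\tag{9}$$

If $r\ge N$, then $T(r)=\psi(r)/r$, so (9) follows from (8) and the maximum principle provided $\delta\le1/(2A)$. It remains to pass from $2r$ to $r$.

Assume (9) for $2r$. Then $V=-u-x\log(\delta T(2r))$ is non-negative and superharmonic in $\Omega_{2r}$. Put

$$\xi=\frac{\psi(r)}{4T(2r)},\qquad S=\{\xi+iy:\ r\le y\le 3r/2\}.$$

Since $\psi(r)\ge J/2\ge T(2r)/2$ and $T(2r)\ge\psi(r)/(2r)$, we have $\frac18\le\xi\le r/2$. Thus $S\subset\Omega_{2r}$ and $1+\xi\le9\xi$. By (8),

$$V\ge K\xi\quad\text{on }S,\qquad K=\log\frac4{9A\delta}.$$

Let $W$ be the Green function of $\Omega_{2r}$, and let $U(z)=\int_SW(z,w)\,|dw|$. Replacing $W$ by the Green function of the half-plane, and $S$ by the whole vertical line, gives

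$$U(z)\le\frac12\int_{-\infty}^\infty\log\frac{(x+\xi)^2+t^2}{(x-\xi)^2+t^2}\,dt\le2\pi\xi .$$

The function $U$ is harmonic off $S$ and vanishes on the boundary of $\Omega_{2r}$. The maximum principle therefore gives $V\ge KU/(2\pi)$.

To bound $U$ from below, note that the Green function of $\Omega_1$ is $W_1(z,w)=\log\big|\frac{(z+\bar w)(1-z\bar w)}{(z-w)(1+zw)}\big|$, so that

$$2W_1\ge1-e^{-2W_1}=\frac{4\,\mathrm{Re}\,z\;\mathrm{Re}\,w\,(1-|z|^2)(1-|w|^2)}{|z+\bar w|^2\,|1-z\bar w|^2}.$$

Points of $S$ satisfy $|w|^2\le\frac58(2r)^2$. After rescaling, $W(z,w)\ge c\,x\xi/r^2$ for $z\in\Omega_r$ and $w\in S$. Hence $V\ge c_0Kx\xi/r$ in $\Omega_r$, with an absolute constant $c_0$. On the other hand,

$$\log\frac{T(r)}{T(2r)}\le\frac{\psi(2r)}{2rT(2r)}\le\frac{2e^2\xi}r .$$

Choose $\delta$ so small that $c_0K\ge2e^2$. Then $V\ge x\log(T(r)/T(2r))$ in $\Omega_r$, which is (9) for $r$.

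The definition of $\rho$ gives $T(\rho)\ge J/2$, and monotonicity of $\psi$ gives $T(2r)\ge T(r)/2$. Apply (9) at the real point $x$ with $r=2^i\rho$, where $i\ge1$ is the smallest integer with $2^i>x$. The result is

$$\int_{-\rho}^\rho|H(x+iy)|^2dy\le\Big(\frac{C(1+x)}J\Big)^{2x}.\tag{10}$$

Now fix $x$. By (10) and the mean value inequality for $J^zH(z)$, we have $|H(x)|\le CJ^{-x}$, and (5) gives $|B(x)|\le C$. For $|y|\le\rho$, (3), (4) and (5) give $|B(x+iy)|\le C(J\epsilon(1+|y|))^x$. For $|y|>\rho$, we have $(1+|y|)^{-1}\le2\epsilon$. Using (10) on the first range and (6) on the second yields

**LEMMA 1.** *Let $F$ be analytic in $x>0$, vanish on $\Lambda_N+a$, and satisfy (6). For each $x>0$,*

$$|F(x)|\le CJ^{-x}\qquad\text{and}\qquad\int_{-\infty}^\infty\frac{|F(x+iy)|^2}{(1+|y|)^{2x}}\,dy\le C\epsilon^{2x},$$

*where $C$ depends only on $a$ and $x$.*

## 4. Mixtures That Are Hard to Distinguish

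For the lower bounds we need functions whose moments of orders $\lambda-1$, $\lambda\in\Lambda_N$, vanish. As in Fuchs's proof of incompleteness (see also Horváth (2010)), we multiply $B$ by a damping factor and invert the Mellin transform. Here the damping factor must also have a good lower bound.

Let $w=z/(1+z)$ and $\zeta(z)=w+w^2$. Since $\mathrm{Re}\,w=|w|^2+x/|1+z|^2$,

$$\mathrm{Re}\,\zeta(z)=\frac x{|1+z|^2}+2(\mathrm{Re}\,w)^2 .$$

For $x\ge0$, this lies between $0$ and $5x+4\min(1,|z|^4)$, and it is at least $\frac12$ when $|z|\ge1$. Define

$$\Phi(z)=\frac2J\int\zeta(z/t)\,d\psi(t),$$

a finite sum over the jumps of $\psi$. We have $\int t^{-1}d\psi(t)=J-1$. Also, by (3),

$$\int\min(1,r^4/t^4)\,d\psi(t)\le4r^4\int_r^\infty\psi(t)t^{-5}dt\le2e^2\psi(r).$$

With $\tau=\psi(|z|)/J$, it follows that

$$\tau-1\le\mathrm{Re}\,\Phi(z)\le10x+C\tau.\tag{11}$$

Let $a\ge1$ be an integer, let $1\le Y\le\rho$, and put $s=\psi(Y)/J\le2$. With $C_1$ from (5), define

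$$M(z)=\frac{B(z)\,e^{-\Phi(z)}}{(4C_1J)^z\,(1+z/Y)^{2a+4}},\qquad f_0(\theta)=\frac1{2\pi}\int_{-\infty}^\infty M(z)\,\theta^{a-z}\,dy .$$

The function $M$ is analytic for $x\ge0$ and is $O(|y|^{-2a-4})$ in vertical strips. So $f_0$ does not depend on the choice of $x\ge0$. It is real, it has $a$ continuous derivatives, and $f_0^{(j)}(\theta)=O(\theta^{a-j})$ for $j\le a$. Mellin inversion gives $\int_0^\infty\theta^{k-1}f_0\,d\theta=M(k+a)$, which is zero for $k\in\Lambda_N$. Parseval's formula gives, for $\nu\ge0$,

$$\|\theta^\nu f_0^{(j)}\|_2^2=\frac1{2\pi}\int_{-\infty}^\infty\Big|M(z)\prod_{i=0}^{j-1}(a-i-z)\Big|^2dy,\qquad x=\nu+a-j+\tfrac12.\tag{12}$$

Take $\nu=l+m$, with $l\in\{0,1\}$ and $m\ge0$ an integer, and write $x=b+m$. By (3), $\tau\le e^2s|1+z/Y|^2$. Also $\tau^me^{-\tau}\le m!$. Hence (5) and (11) give

$$|M(z)|\le\frac{e\,4^{-x}\tau^xe^{-\tau}}{|1+z/Y|^{2a+4}}\le C\,4^{-m}m!\,s^b\,|1+z/Y|^{2b-2a-4}.$$

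The product in (12) has modulus at most $CY^j|1+z/Y|^j$, and $j+2b\le2a+3$. Therefore

$$\|\theta^{l+m}f_0^{(j)}\|_2\le C\,4^{-m}m!\,s^{l+a-j+1/2}\,Y^{j+1/2},$$

with $C$ independent of $m$. Multiplying by $2^m/m!$ and summing over $m$ bounds $\|\theta^le^{2\theta}f_0^{(j)}\|_2$.

In the other direction, let $x=a-\frac12$ and $Y\le y\le2Y$. Then $s\le\tau\le Cs$, so (5) and (11) give $|M(z)|\ge cs^{a-1/2}$. By (12), $\|f_0'\|_2\ge cs^{a-1/2}Y^{3/2}$. If $Y=1$ and $k\notin\Lambda_N$ is a positive integer, then (5) and (11) also give $|M(k+a)|\ge cJ^{-k-a}\ge cs^{k+a}$. Setting $f=s^{-a-1/2}Y^{-1/2}f_0$, we obtain

**LEMMA 2.** *Let $a\ge1$ be an integer, $1\le Y\le\rho$ and $s=\psi(Y)/J$. There is a real $f\in C^a(0,\infty)$, with $f^{(j)}(0+)=0$ for $j<a$, such that $\int\theta^{\lambda-1}f\,d\theta=0$ for all $\lambda\in\Lambda_N$ and*

$$\|f'\|_2\ge c\,Y/s,\qquad\|\theta^le^{2\theta}f^{(j)}\|_2\le Cs^l(Y/s)^j\quad(0\le j\le a,\ l=0,1).$$

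*If $Y=1$ and $k\notin\Lambda_N$ is a positive integer, then also $|\int\theta^{k-1}f\,d\theta|\ge cs^{k-1/2}$.*

We will perturb densities by $h=(e^\theta f)'$. This function integrates to zero and, by (1), leaves $P(X<\lambda)$ unchanged for $\lambda\in\Lambda_N$.

Suppose that two mixing densities $g_+$ and $g_-$ agree on these probabilities, and that $\int e^{\kappa\theta}|g_+-g_-|\,d\theta\le C$ for some $\kappa>0$. All cells before the one containing $N$ then have the same probabilities under $g_+$ and $g_-$. All later cells lie in $\{X>N\}$, and $P(X>N\mid\theta)\le e^{\kappa\theta}(1+\kappa)^{-N}$. So the laws of the two grouped samples are within $Cn(1+\kappa)^{-N}$ in total variation. If a parameter takes the values $t_\pm$ in a Hilbert space, Le Cam's two-point argument gives, for every estimator $\hat t$,

$$\max_\pm E_\pm|\hat t-t_\pm|^2\ge\tfrac14|t_+-t_-|^2\big(1-Cn(1+\kappa)^{-N}\big).\tag{13}$$

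The last factor tends to $1$ if, for example, $\kappa=\frac12$ and $N\ge3\log n$.

## 5. Estimation of the Mixing Density

For $\alpha,R>0$, let $\mathcal G(\alpha,R)$ be the set of probability densities on $(0,\infty)$ with

$$|g|_\alpha^2=\frac1{2\pi}\int|t|^{2\alpha}|\mathcal Fg(t)|^2dt\le R^2 .$$

Smoothness is measured on the whole line, so $g$ vanishes at the origin if $\alpha>\frac12$.

Let $\mathcal P_N$ be the span of $\{e_\lambda:\lambda\in\Lambda_N\}$. Since $e_\lambda^{(j)}(0)=1_{\{j<\lambda\}}$, the derivative $p^{(X)}(0)$ is observable for every $p\in\mathcal P_N$. Its conditional mean is $e^{-\theta}p(\theta)$, so its mean is $\langle g,p\rangle$. Let $\{Q_i\}$ be an orthonormal basis of $\mathcal P_N$, and define

$$\hat g_n=\sum_i\hat\gamma_iQ_i,\qquad\hat\gamma_i=\frac1n\sum_{m=1}^nQ_i^{(X_m)}(0),\qquad N=N(n)=\lceil\tfrac14\log n\rceil .$$

Without grouping, this is Honoré's Laguerre estimator of degree $N-1$. In general it is a projection estimator in the sense of Roueff and Rydén (2005).

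The Laguerre polynomials are orthonormal and satisfy $|L_i^{(j)}(0)|=\binom ij\le2^i$. Thus every polynomial of degree less than $N$ satisfies

$$|p^{(j)}(0)|\le2^N\|p\|.\tag{14}$$

If $u$ is the residual from projecting $g$ on $\mathcal P_N$, it follows that

$$E\|\hat g_n-g\|^2\le\|u\|^2+N4^N/n .$$

The second term is $O(n^{-1/2})$, which is negligible because $\epsilon\ge(eN)^{-2}$.

To bound $\|u\|$, introduce the fractional integrals

$$I^\sigma\phi(\theta)=\frac1{\Gamma(\sigma)}\int_0^\theta(\theta-t)^{\sigma-1}\phi(t)\,dt,\qquad I=I^1 .$$

Young's inequality gives $\|I^\sigma\phi\|\le2^\sigma\|\phi\|$. Put $f=e^{-\theta}Iu$ and $v=f'$. Then $\int v=0$, $\int e^\theta v^2\le9\|u\|^2$, and $v+f=e^{-\theta}u$. Integration by parts shows that, whenever $\|\phi\|<\infty$,

$$\langle u,\phi\rangle=\int_0^\infty v\,(\phi-I\phi)\,d\theta.\tag{15}$$

As $e_\lambda-Ie_\lambda=1-\theta^\lambda/\lambda!$, we get $\int\theta^\lambda v=0$ for $\lambda\in\Lambda_N$. So $F(z)=\int\theta^{z-1/2}v\,d\theta$ vanishes on $\Lambda_N+\frac12$. Moreover,

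$$\int|F(x+iy)|^2dy=2\pi\int\theta^{2x}v^2d\theta\le18\pi(2x/e)^{2x}\|u\|^2 .$$

After normalization, Lemma 1 applies with $a=\frac12$.

Let $v_\sigma(t)=\Gamma(\sigma)^{-1}\int_t^\infty(\theta-t)^{\sigma-1}v(\theta)\,d\theta$. The beta integral gives

$$\int_0^\infty t^{iy-1/2}v_\sigma(t)\,dt=\frac{\Gamma(\frac12+iy)}{\Gamma(\frac12+\sigma+iy)}\,F(\sigma+iy).$$

The ratio of gamma functions is $O((1+|y|)^{-\sigma})$. Parseval's formula and Lemma 1 therefore give $\|v_\sigma\|_2\le C\epsilon^\sigma\|u\|$ for each fixed $\sigma>0$.

Every $g\in\mathcal G(\alpha,R)$ can be written as $I^\alpha q$ with $\|q\|_2\le R$. Indeed, its Laplace transform multiplied by $z^\alpha(1+\delta z)^{-\alpha}$ has norm at most $R$ in the Hardy space of the half-plane. Letting $\delta\to0$ and applying the Paley–Wiener theorem produces $q$. Now (15) gives

$$\|u\|^2=\langle u,g\rangle=\int_0^\infty(v_\alpha-v_{\alpha+1})\,q\,dt\le CR\,\epsilon^\alpha\|u\| .$$

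The risk of $\hat g_n$ is therefore at most $C\epsilon^{2\alpha}$.

For the lower bound, take $N=12N(n)$, which changes $\epsilon$ by a bounded factor. By (4), we can choose $Y\in[1,\rho]$ so that $\eta=s/Y$ lies in $[\epsilon/2,2]$. Let $m=\lceil\alpha\rceil$, take $f$ from Lemma 2 with $a=m+1$, and put $h=(e^\theta f)'$. Since $\int ff'=0$,

$$\|h\|^2=\int e^\theta(f+f')^2\ge\int(f+f')^2\ge\|f'\|_2^2\ge c\eta^{-2}.$$

Also, $\|e^\theta h^{(j)}\|_2\le C\eta^{-j-1}$ for $j\le m$, and $h^{(j)}(0+)=0$ for $j<m$.

To keep the perturbed densities non-negative, we need a smooth majorant of $|h|$. Put $\phi=(1+\eta\,d/d\theta)^mh$, so that $\|e^\theta\phi\|_2\le C/\eta$. Then $h=\gamma*\phi$, where $\gamma$ is the gamma density with shape $m$ and scale $\eta$. Let $h^*=\gamma*|\phi|$. Since $|t|^\alpha|\mathcal F\gamma(t)|\le\eta^{-\alpha}$,

$$h^*\ge|h|,\qquad\int h^*\le C/\eta,\qquad|h|_\alpha+|h^*|_\alpha\le C\eta^{-\alpha-1}.$$

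Fix $g_0\in\mathcal G(\alpha,R/2)$, for instance a sufficiently dilated smooth density with compact support in $(0,\infty)$. For a small constant $\delta>0$, both functions

$$g_\pm=\delta\eta^{\alpha+1}(h^*\pm h)+\Big(1-\delta\eta^{\alpha+1}\int h^*\Big)g_0$$

belong to $\mathcal G(\alpha,R)$. They satisfy $\|g_+-g_-\|\ge c\epsilon^\alpha$ and $\int e^{\theta/2}|g_+-g_-|\le C$. Together with (13), this establishes

**THEOREM 1.** *For $\alpha,R>0$ there are positive constants $c,C,n_0$, depending only on $\alpha$ and $R$, such that for every grouping $\Lambda$ and every $n\ge n_0$,*

$$c\,\epsilon_{N(n)}^{2\alpha}\le\inf_{\tilde g}\sup_{g\in\mathcal G(\alpha,R)}E\|\tilde g-g\|^2\le\sup_{g\in\mathcal G(\alpha,R)}E\|\hat g_n-g\|^2\le C\epsilon_{N(n)}^{2\alpha}.$$

*Here $\epsilon_N$ is given by (2), $N(n)=\lceil\frac14\log n\rceil$, and the infimum is over all estimators based on the grouped sample.*

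The estimator $\hat g_n$ does not use $\alpha$ or $R$. The risk tends to zero exactly when $J_N\to\infty$, which is Fuchs's condition.

If the cells have mean width $\ell$ in the sense of Section 1, then $\psi_N(r)\asymp\min(r,N)^{2/\ell}$ for $r\ge1$. For $\ell<2$, this gives $J_N\asymp N^{2/\ell-1}$ and $\epsilon_N\asymp N^{\ell/2-1}$. For $\ell=2$, it gives $J_N\asymp\epsilon_N^{-1}\asymp\log N$. For $\ell>2$, $J_N$ is bounded.

Slower rates also occur. Let $\Lambda=\{2m+\lfloor2m/\log m\rfloor:m\ge3\}$. After the first cell, this grouping consists of pairs and a vanishing proportion of triples. Then $\psi_N(r)\asymp r/\log r$ for $2\le r\le N$, and the minimax risk is of order $(\log\log\log n)^{-2\alpha}$.

## 6. Estimation of the Concealed Probabilities

Now let $G$ be arbitrary, and consider $P(X<k)$ for a positive integer $k\notin\Lambda$. We use the familiar duality between the bias of a linear estimator and two-point lower bounds (see Donoho and Liu (1991) and Polyanskiy and Wu (2019)). Let $p$ attain

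$$\Delta_N=\min_{p\in\mathcal P_N}\ \sup_{\theta\ge0}\ e^{-\theta}|e_k(\theta)-p(\theta)| ,$$

and estimate $P(X<k)$ by the sample mean of $p^{(X)}(0)$. The bias is at most $\Delta_N\le1$. Since $|p|\le2e^\theta$, applying (14) to $p(\theta/3)$ gives $|p^{(j)}(0)|\le\sqrt{12}\cdot6^N$. With $N=N(n)$, the mean squared error is at most

$$\Delta_N^2+12\cdot36^N/n=\Delta_N^2+O(n^{-1/10}).\tag{16}$$

By the Hahn–Banach theorem, there is a signed measure $\sigma$ on $[0,\infty)$, of total variation at most $1$, which annihilates $e^{-\theta}\mathcal P_N$ and satisfies $\int e^{-\theta}e_k\,d\sigma=\Delta_N$. Let $f(\theta)=e^{-\theta}\sigma[0,\theta]$. By (1),

$$\int_0^\infty\theta^{\lambda-1}f\,d\theta=0\quad(\lambda\in\Lambda_N),\qquad\int_0^\infty\theta^{k-1}f\,d\theta=(k-1)!\,\Delta_N.\tag{17}$$

Since $df=e^{-\theta}d\sigma-f\,d\theta$,

$$\Big|z\int_0^\infty\theta^{z-1}f\,d\theta\Big|=\Big|\int\theta^z\,df\Big|\le(x/e)^x+\Gamma(x+1)\le C(1+x)^x .$$

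So a constant multiple of $z(1+z)^{-1}\int\theta^{z-1}f\,d\theta$ satisfies the hypotheses of Lemma 1 with $a=0$. It follows that $\Delta_N\le CJ^{-k}$.

For the lower bound, take $N=12N(n)$ and apply Lemma 2 with $a=Y=1$, so that $s\ge1/J$. The function $h=(e^\theta f)'$ satisfies $\|(s+\theta)e^\theta h\|_2\le C$. By the Cauchy–Schwarz inequality, $\int e^\theta|h|\le Cs^{-1/2}$. For any density $g_0$ and a small constant $\delta$, the functions

$$g_\pm=\delta s^{1/2}(|h|\pm h)+\big(1-\delta s^{1/2}\|h\|_1\big)g_0$$

are densities with $\int e^\theta|g_+-g_-|\le C$. By (1) and Lemma 2, their values of $P(X<k)$ differ by at least $cs^k$. From (13) and (16) we conclude

**THEOREM 2.** *For each positive integer $k$ there are positive constants $c,C,n_0$, depending only on $k$, such that for every grouping $\Lambda$ with $k\notin\Lambda$ and every $n\ge n_0$,*

$$c\,J_{N(n)}^{-2k}\le\inf_{\hat t}\sup_GE\big(\hat t-P(X<k)\big)^2\le C\,J_{N(n)}^{-2k}.$$

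*The supremum is over all distributions on $[0,\infty)$, and the infimum is over all estimators based on the grouped sample.*

## 7. Paired Counts

Let the cells be $\{0,1\},\{2,3\},\dots$, and let $k=1$. The limiting constant in Theorem 2 can then be expressed through

$$\beta=\inf_Z\ \sup_{t\in\mathbb R}\big||t|-Z(t)\big| ,$$

where $Z$ ranges over the real entire functions of exponential type at most $1$. This is Bernstein's constant, $\beta=0.28016\ldots$ (Bernstein (1938), Varga and Carpenter (1985)). It also appears in the minimax risk found by Cai and Low (2011) for a normal model. Below we put $\omega=(2b^2/\pi)\log N$, where $b>0$ is fixed and will tend to $1$ at the end.

For the upper bound, take $b<1$ and extend the function $f$ in (17) to an odd function. Then $|f|\le e^{-|\theta|}$, all its moments of order less than $N$ vanish, and $2\Delta_N=\int f\operatorname{sgn}\theta\,d\theta$. Its total variation is at most $2+\|f\|_1\le4$.

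The functions $\mathcal Ff$ and $(\mathcal Ff)'$ are bounded by a constant in the strip $|\mathrm{Im}\,t|<b$, which $\tanh(\pi t/4b)$ maps conformally onto the unit disc. The Schwarz lemma gives, for real $t$ with $|t|\le\omega+2$,

$$|\mathcal Ff(t)|+|(\mathcal Ff)'(t)|\le C\tanh(\pi|t|/4b)^{N-1}\le C\exp(-cN^{1-b}).\tag{18}$$

Since $|\mathcal Ff(t)|\le4/|t|$ as well, $\|f\|_2\to0$. With $|f|\le e^{-|\theta|}$, this implies $\|f\|_1\to0$, so the total variation of $f$ is at most $2+o(1)$.

Let $\chi$ be smooth and even, equal to $1$ on $|t|\le\omega+1$ and to $0$ on $|t|\ge\omega+2$, with $|\chi|+|\chi'|\le C$. Define $f_1$ by $\mathcal Ff_1=\chi\mathcal Ff$. By (18),

$$\|f_1\|_1\le C\big(\|\chi\mathcal Ff\|_2+\|(\chi\mathcal Ff)'\|_2\big)=o(1/\omega).$$

Fix $\beta'>\beta$, and choose $Z$ with error at most $\beta'$. Its spectrum lies in $[-1,1]$. Hence $Z=Z*\phi$ for some Schwartz function $\phi$, and $Z'=\operatorname{sgn}*\phi+(Z-|\cdot|)*\phi'$ is bounded. It follows that

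$$\int f(\theta)Z'(\omega\theta)\,d\theta=\int f_1(\theta)Z'(\omega\theta)\,d\theta=o(1/\omega).$$

Integration by parts now gives

$$2\Delta_N=-\int\Big(|\theta|-\frac{Z(\omega\theta)}\omega\Big)\,df(\theta)+o(1/\omega)\le\frac{2\beta'+o(1)}\omega .$$

Letting $b\uparrow1$ and $\beta'\downarrow\beta$, we get $\limsup\Delta_N\log N\le\pi\beta/2$. This can be inserted in (16), where $\log N(n)\sim\log\log n$.

For the lower bound, let $\mathcal S$ be the space of real Schwartz functions whose Fourier transforms have compact support in $\{|t|>1\}$, with the norm $\|\cdot\|_1$. The functional $\phi\mapsto\int|t|\phi(t)\,dt$ has norm at least $\beta$ on $\mathcal S$. Otherwise the Hahn–Banach theorem would represent it by a function $q$ with $\|q\|_\infty<\beta$. The function $|t|-q(t)$ would then have spectrum in $[-1,1]$, and so would agree almost everywhere with an entire function of type at most $1$. This contradicts the definition of $\beta$.

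Fix $0<\beta'<\beta$. Taking the primitive of the even part of a suitable $\phi$, and rescaling, gives an odd $\varphi\in\mathcal S$ with

$$\int_0^\infty|\varphi'|=1,\qquad\int_0^\infty\varphi\ge\beta'.$$

Now take $b>1$ and $N$ even. Put $f_2(\theta)=\varphi(\omega\theta)e^{-\theta^2}$, and define $f$ by

$$\mathcal Ff(t)=\tanh(\pi t/4b)^N\,\mathcal Ff_2(t).$$

In the strip $|\mathrm{Im}\,t|\le b$,

$$|1-\tanh(\pi t/4b)^N|\le CNe^{-\pi|\mathrm{Re}\,t|/2b},\qquad|\mathcal Ff_2(t)|\le C\int|\mathcal F\varphi(r)|\,e^{-(\mathrm{Re}\,t-\omega r)^2/4}dr .$$

On the support of $\mathcal F\varphi$ we have $1<|r|\le C$. So the integral of $(1+|t|)|\mathcal Ff-\mathcal Ff_2|$ along either edge of the strip is at most $CN\omega e^{-\pi\omega/2b}=C\omega N^{1-b}$. Moving the inversion integral to these edges gives

$$|f-f_2|+|f'-f_2'|\le C\omega N^{1-b}e^{-b|\theta|}.\tag{19}$$

The function $f$ is real and odd, and $\mathcal Ff$ has a zero of order at least $N$ at the origin. Hence $\int_0^\infty\theta^{\lambda-1}f\,d\theta=0$ for $\lambda\in\Lambda_N$. Let $h=(e^\theta f)'$ on $(0,\infty)$, and let $\kappa=(b-1)/2$. By (19) and the substitution $t=\omega\theta$,

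$$\int h=0,\qquad\|h\|_1\to1,\qquad\int e^{\kappa\theta}|h|\le C,\qquad\omega\int_0^\infty f\to\int_0^\infty\varphi .$$

By (1), the densities $g_\pm=(|h|\pm h)/\|h\|_1$ give values of $P(X=0)$ that differ by at least $(2\beta'-o(1))/\omega$. Apply (13) with $N\sim2\log n/\log(1+\kappa)$, and let $b\downarrow1$ and $\beta'\uparrow\beta$. The lower bound matches the upper bound, and we arrive at

**THEOREM 3.** *If the counts are grouped as $\{0,1\},\{2,3\},\dots$, then*

$$\lim_{n\to\infty}\ (\log\log n)^2\,\inf_{\hat t}\sup_GE\big(\hat t-P(X=0)\big)^2=\Big(\frac{\pi\beta}2\Big)^2,$$

*where $G$ ranges over all distributions on $[0,\infty)$ and $\hat t$ over all estimators based on the grouped sample.*
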